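# Memory Lower Bounds for Algorithmic Chernoff-Hoeffding Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastav and Stangier implemented the method of conditional probabilities for rational weighted sums of Bernoulli trials with numbers of polynomial length. We determine how far the memory of such a derandomization can be reduced when the weights are read sequentially. Given $A\in[-1,1]^{m\times n}$ with $m\ge n$, and $4\sqrt{n\ln 2m}\le\lambda\le10^{-5}n$, the task is to find $x\in\{\pm1\}^n$ with $\|Ax\|_\infty\le\lambda$. A random $x$ succeeds with high probability.

If $A$ is read once, row by row, the optimal deterministic memory is $mn^3/\lambda^4+\sqrt m\,n/\lambda$ bits, up to a factor polylogarithmic in $m$. If $A$ is read column by column, we determine the optimal memory, summed over all passes, up to $O(\log\log m)$ bits per row. For $\lambda=\Theta(\sqrt{n\log m})$ and $m$ polynomial in $n$, the first result means that $mn/\mathrm{polylog}\,n$ bits must be stored. The second gives $(1+o(1))\log_2 n$ bits per row for rational weights, and half as many for $0-1$ weights. The lower bounds are unconditional. The upper bounds concern memory only. We give applications to $0-1$ packing programs and resource constrained scheduling.

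**Keywords:** derandomization, conditional probabilities, space lower bounds, integer programming, resource constrained scheduling

## 1 Introduction

Let $X_1,\dots,X_n$ be independent fair $0-1$ variables, and let $\psi_i=\sum_jw_{ij}X_j$, $i=1,\dots,m$, have rational weights in $[0,1]$. By the Chernoff-Hoeffding bound, most outcomes keep every $\psi_i$ within $O(\sqrt{n\log m})$ of its mean. An algorithmic version of the bound constructs such an outcome deterministically. We work with the symmetric form of the problem:

$$\text{given } A\in[-1,1]^{m\times n},\ \text{ find } x\in\{\pm1\}^n \text{ with } \|Ax\|_\infty\le\lambda .$$

Throughout the paper logarithms are binary unless written $\ln$, and we assume

$$m\ge n,\qquad 4\sqrt{n\ln 2m}\le\lambda\le10^{-5}n. \tag{1}$$

We put $t=\lambda^2/n$ and $R=n/\lambda$. A random $x$ fails with probability at most $2me^{-t/2}\le(2m)^{-7}$, so a randomized algorithm need not remember anything about $A$. The classical deterministic algorithms keep numerical information on every row:

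- Spencer's hyperbolic cosine algorithm [8] keeps the partial sums, and Raghavan's algorithm [7] keeps the terms of a pessimistic estimator.
- Srivastav and Stangier [9] replace the transcendental estimators that arise for rational weights by rational ones. Their algorithm for the Chernoff-Hoeffding bound can be run in two sweeps over the columns. It keeps a bounded number of rationals per row, each of polynomial encoding length.

We ask how much of this information is necessary. Since no restriction is put on computation, our lower bounds hold for every choice of estimator and arithmetic, and for methods that use no estimator. The answer depends on the order in which $A$ is read.

*Reading by rows (Theorems 2.6 and 2.12).* Under (1), the least memory of a deterministic one-pass algorithm is

$$\frac{mn}{t^2}+\sqrt{\frac{mn}{t}}$$

bits, up to a factor polylogarithmic in $m$. In particular, for $t=\Theta(\log m)$ and $m\ge n\log^2n$ it is $\Omega(mn/\log^4m)$. This holds already for $\pm1$ matrices, which have only $mn$ bits.

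*Reading by columns (Theorems 2.14 and 2.15).* Suppose that the weights are multiples of $1/q$. Under (1), the least value of (number of passes) $\times$ (memory) is

$$m\bigl(\log R+\log\min(q,R)\pm O(\log\log m)\bigr),$$

and one pass attains this bound. For $t=\Theta(\log m)$ and $m\le n^{O(1)}$ this is $(\frac12+o(1))\log n$ bits per row when $q=1$, and $(1+o(1))\log n$ bits per row when $q\ge\sqrt n$. Thus the step from $0-1$ to rational weights, which is the subject of [9], has an intrinsic cost of a factor $2$ in precision.

The closest earlier work on row order is that of Radhakrishnan, Shannigrahi and Venkat [6]. They consider $r$-uniform hypergraphs with $r^2$ vertices and $m$ edges, where $m$ is small enough to guarantee a two-colouring, and show that finding one deterministically in one pass takes $\Omega(m/r)$ bits. We use their method of following the set of still possible outputs through batches of random inputs. It also appears in the work of Assadi, Chen and Sun [2] on graph colouring and of Stoeckl [10] on finding a missing item. The bounds in [6, 10] charge at most a constant number of bits to an input item. Our main task is to charge almost $n$ bits to a row. Our upper bound for row order is Stoeckl's algorithm run on a random code. Dagan, Kur and Shamir [3] proved quadratic memory bounds for finding a vector nearly orthogonal to a stream of rows, but at an accuracy that a random vector does not reach.

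For column order, the closest result is Wang's $\Omega(m\log n)$ bound for deterministically approximating $m$ parallel counters in one pass [12]. We use his labelling of states by boxes, which extends the interval labelling of Ajtai et al. [1]. His bound does not apply to our problem, in which the algorithm chooses the signs and never reports a sum. Indeed, for $\lambda=\Theta(n)$ our problem needs only $O(m\log\log m)$ bits. We obtain the leading constant from an entropy argument over several scales.

In Section 3 the bound for row order is transferred to the two applications treated in [9].

## 2 Algorithmic Chernoff-Hoeffding Inequalities with Bounded Memory

### 2.1 Probabilistic Inequalities

We first list the published results that we need. The letters $c,C$ denote positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_V$ for the orthogonal projection onto $V$. Signs of vectors are taken coordinatewise, with $\operatorname{sign}0=1$. Let $G$ be a standard Gaussian vector in $\mathbb R^n$.

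**Theorem 2.1** *(Gaussian concentration, see [4]) If $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and $u>0$, then $\mathbb P(f(G)\le\mathbb Ef(G)-u)\le e^{-u^2/(2L^2)}$.*

**Theorem 2.2** *(Sudakov, see [4]) If $z_1,\dots,z_N\in\mathbb R^n$ have pairwise distances at least $r$, then $\mathbb E\max_i\langle G,z_i\rangle\ge cr\sqrt{\log N}$.*

**Theorem 2.3** *(Talagrand [11]) If $a$ is uniform on $\{\pm1\}^n$ and $\emptyset\ne O\subseteq\{\pm1\}^n$, then*
$$\mathbb E\exp\bigl(\operatorname{dist}(a,\operatorname{conv}O)^2/16\bigr)\le1/\mathbb P(a\in O).$$

**Theorem 2.4** *(Pisier's $K$-convexity inequality, [5, Chapter 2]) Let $n\ge2$, let $N$ be a seminorm on $\mathbb R^n$, and let $f:\mathbb R^n\to\mathbb R^n$ be bounded and measurable. Put $f_1(G)=\sum_jG_j\,\mathbb E[G_jf(G)]$. Then*
$$\bigl(\mathbb EN(f_1(G))^2\bigr)^{1/2}\le C\log n\,\bigl(\mathbb EN(f(G))^2\bigr)^{1/2}.$$

### 2.2 Sequential Derandomization

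**Definition 2.5** *A row algorithm (column algorithm) with $p$ passes and $S$ bits reads the rows (columns) of $A$ in order, $p$ times. It has a state in $\{0,1\}^S$, whose initial value is fixed. Each new state is an arbitrary function of the old state, the current row (column), its index, and the number of the pass.*

*(a) The output of a row algorithm is a function of its final state.*

*(b) A column algorithm may print entries of $x$ in any step, as a function of the data that determine the new state. Each entry is printed once and cannot be read back.*

*The algorithm has deviation $\lambda$ on a class of matrices if its output $x\in\{\pm1\}^n$ satisfies $\|Ax\|_\infty\le\lambda$ for every $A$ in the class.*

The algorithm may depend on $m,n,\lambda$. Allowing a row algorithm to print early would save at most $2n$ bits.

To pass between weighted sums and the symmetric form, put $a_{ij}=2w_{ij}-1$ and $x_j=2X_j-1$. With $a_i$ the $i$-th row of $A$,

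$$\psi_i-\mathbb E\psi_i=\tfrac14\bigl(\langle a_i,x\rangle+\langle\mathbf 1,x\rangle\bigr).$$

Add one row of ones. Then deviation $\lambda/6$ for the sums gives $\|Ax\|_\infty\le\lambda$, and $\|Ax\|_\infty\le\lambda$ gives deviation $\lambda/2$ for the sums. Weights that are multiples of $1/q$ correspond to entries in

$$\Gamma_q=\{-1+2i/q:\ i=0,\dots,q\}.$$

### 2.3 Reading by Rows: the Lower Bound

**Theorem 2.6** *Assume (1) and put $n_0=\min(n,m/\log^2n)$. Every one-pass row algorithm with deviation $\lambda$ on $\{\pm1\}^{m\times n}$ has*

$$S\ge c\left(\frac{mn_0}{t^2\log^2n}+\sqrt{\frac{mn_0}{t}}\right).$$

We first outline the proof. An adversary supplies rows and watches the set of outputs that are still possible. A batch of uniformly random rows, followed by a few special rows, forces this set into $2^{O(t\log^2n)}$ small balls. Each later batch empties a constant fraction of the balls. The rows in these batches are mixtures of $k$ centres, where $k$ is about $n_0/t$. To avoid losing many balls, the algorithm would have to spend $\Omega(k)$ bits on each such row. So a batch needs only about $S/k$ rows, and for small $S$ no output remains.

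Fix an algorithm as in the theorem. By a *state* we mean a reachable memory content together with the number of rows read. For a state $s$, let $F(s)\ne\emptyset$ be the set of outputs over all continuations from $s$, and put

$$O(s)=\{a\in\{\pm1\}^n:\ |\langle a,y\rangle|\le\lambda\text{ for all }y\in F(s)\}.$$

The set $F(s)$ can only shrink as rows are read. By correctness, every row of every sequence leading to $s$ lies in $O(s)$.

Put $\delta=1/120$ and fix an integer $k\ge1$ with

$$\lambda\sqrt k\le\delta^2n/2. \tag{2}$$

Let $b=\lceil200S/k\rceil$ and $b'=4k/\delta^4$. In the following lemmas it is understood that the stated number of rows is still unread.

**Lemma 2.7** *For every state $s$ and every distribution $\mu$ on $\{\pm1\}^n$, some $b$ rows lead from $s$ to a state $s'$ with $\mu(O(s'))\ge2^{-k/200}$.*

**Proof.** Draw $b$ rows independently from $\mu$. Some state $s'$ is reached with probability at least $2^{-S}$. Whenever it is reached, all $b$ rows lie in $O(s')$. Hence $\mu(O(s'))^b\ge2^{-S}$. □

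The next lemma rests on the usual Gram matrix estimate for almost orthogonal vectors.

**Lemma 2.8** *For every state $s$ and every subspace $V$ of dimension at most $k$, at most $b'$ rows lead from $s$ to a state $s'$ with $|P_Vy|\le\delta\sqrt n$ for all $y\in F(s')$.*

**Proof.** As long as some possible output $y$ has $|P_Vy|>\delta\sqrt n$, supply $y$ itself as the next row. Suppose that $y_1,\dots,y_r$ have been supplied, $r\ge1$, and let $Y$ be the matrix with these columns. For $i<j$ the vector $y_j$ was a possible output after $y_i$ had been read, so $|\langle y_i,y_j\rangle|\le\lambda$. Therefore

$$r\delta^2n<\operatorname{tr}(P_VYY^T)\le\sqrt k\,\|Y^TY\|_F\le\sqrt k\,(n\sqrt r+\lambda r).$$

By (2) this gives $r\delta^2/2<\sqrt{kr}$, that is, $r<b'$. So the process stops in time. □

We now confine the outputs to few balls. Using $K$-convexity to pass from the measure of a convex body to a Gaussian width is a standard idea in the local theory of normed spaces, going back to Milman and Pisier (see [5]).

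**Lemma 2.9** *At most $b+b'$ rows lead from the initial state to a state $s_1$ with the following property. There is a set $Z\subseteq F(s_1)$ with*

$$\log|Z|\le\min(S,\ Ct\log^2n)$$

*such that every point of $F(s_1)$ is within distance $5\delta\sqrt n$ of $Z$.*

**Proof.** Apply Lemma 2.7 with the uniform distribution, and call the resulting state $s_0$. Let $a=\operatorname{sign}G$, and let $\pi(a)$ be the point of $\operatorname{conv}O(s_0)$ nearest to $a$. Theorem 2.3 and Jensen's inequality give

$$\mathbb E|a-\pi(a)|^2\le16\cdot\frac{k\ln2}{200}\le\frac k{16}.$$

Define the $n\times n$ matrices

$$M=\mathbb E[G\,\pi(a)^T],\qquad W=\mathbb E[G\,(a-\pi(a))^T].$$

Then $M+W=\alpha I$, where $\alpha=\mathbb E|G_1|>0.79$. The $G_j$ are orthonormal, so Bessel's inequality gives $\|W\|_F^2\le k/16$. Let $V$ be spanned by the left singular vectors of $W$ with singular value greater than $1/4$. Then $\dim V\le k$ and $\|P_{V^\perp}W\|\le1/4$.

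Consider the seminorm $N(z)=\max_{y\in F(s_0)}|\langle z,y\rangle|$. It is at most $\lambda$ on $\operatorname{conv}O(s_0)$. The linear part of $G\mapsto\pi(\operatorname{sign}G)$ is $M^TG$, so Theorem 2.4 gives

$$\mathbb E\max_{y\in F(s_0)}|\langle G,My\rangle|\le C\lambda\log n. \tag{3}$$

Apply Lemma 2.8 to $s_0$ and $V$, and call the resulting state $s_1$. Let $Z$ be a maximal subset of $F(s_1)$ with pairwise distances greater than $5\delta\sqrt n$. It has the required covering property. Let $d$ be the difference of two distinct points of $Z$. Then $|P_Vd|\le2\delta\sqrt n$, and hence

$$\tfrac34\bigl(|d|-2\delta\sqrt n\bigr)\le\alpha|P_{V^\perp}d|\le|Md|+\tfrac14|d|.$$

It follows that $|Md|\ge\delta\sqrt n$. Theorem 2.2, applied to the points $Mz$ with $z\in Z$, and (3) give $\log|Z|\le Ct\log^2n$. Finally $|Z|\le2^S$, because the algorithm has at most $2^S$ outputs. □

The following estimate is the source of the charge of $\Omega(k)$ bits per row. It needs no assumption on the operator norm of $Y$. This matters because $Y$ will be under the control of the algorithm.

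**Lemma 2.10** *Let $Q$ be an $n\times k$ matrix with orthogonal columns of length at most $\sqrt n$. Suppose that $Q$ is within Frobenius distance $\sqrt{nk}/10$ of some $\pm1$ matrix, and also of a matrix $Y$. If $g$ is standard Gaussian in $\mathbb R^k$, then*

$$\mathbb P\bigl(\|Y^T\operatorname{sign}(Qg)\|_\infty\le\lambda\bigr)\le e^{-k/200}.$$

**Proof.** Let $D=Q-Y$. Let $\Pi$ be the projection onto the span of the right singular vectors of $D$ with singular value greater than $\sqrt n$. Its rank is at most $k/100$. The matrix

$$B=Q-Y(I-\Pi)=Q\Pi+D(I-\Pi)$$

satisfies $\|B\|\le2\sqrt n$ and $\|B\|_F^2=\|Q\Pi\|_F^2+\|D(I-\Pi)\|_F^2\le nk/50$.

Let $a=\operatorname{sign}(Qg)$. If $\|Y^Ta\|_\infty\le\lambda$, then $|Y^Ta|\le\lambda\sqrt k\le n/10$, and so

$$\|Qg\|_1=\langle a,Qg\rangle=\langle Y^Ta,(I-\Pi)g\rangle+\langle a,Bg\rangle\le\tfrac n{10}|g|+\sqrt n\,|Bg|.$$

Thus the event in question implies $f(g)\le0$, where

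$$f(g)=\|Qg\|_1-\sqrt n\,|Bg|-\tfrac n{10}|g|.$$

The function $f$ is $4n$-Lipschitz. The rows of an $n\times k$ sign matrix have length $\sqrt k$. By the triangle and Cauchy-Schwarz inequalities, the row lengths of $Q$ therefore sum to at least $0.9\,n\sqrt k$. Hence $\mathbb E\|Qg\|_1\ge0.9\alpha n\sqrt k\ge0.7\,n\sqrt k$. Moreover $\sqrt n\,\mathbb E|Bg|\le0.15\,n\sqrt k$ and $\mathbb E|g|\le\sqrt k$. So $\mathbb Ef(g)\ge0.4\,n\sqrt k$, and Theorem 2.1 gives $\mathbb P(f(g)\le0)\le e^{-0.16k/32}=e^{-k/200}$. □

For a state $s$ reachable from $s_1$, let $Z(s)$ be the set of points of $Z$ within distance $5\delta\sqrt n$ of $F(s)$. This set is never empty, and it can only shrink. Define the absolute constant $\beta\in(0,\frac12)$ by $(2\beta)^{\delta^2}=1/2000$.

**Lemma 2.11** *From every state $s$ reachable from $s_1$, at most $b+b'$ rows lead to a state $s'$ with $|Z(s')|\le(1-\beta)|Z(s)|$.*

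**Proof.**

*Case 1: For some subspace $V$ of dimension at most $k$, at least half of the points $z\in Z(s)$ have $|P_Vz|>6\delta\sqrt n$.*

Apply Lemma 2.8. Every $z\in Z(s')$ then has $|P_Vz|\le6\delta\sqrt n$, so $|Z(s')|\le|Z(s)|/2$.

*Case 2: There is no such subspace.*

We define a random row. For $l=1,\dots,k$ choose $z_l$ uniformly among those points of $Z(s)$ whose projection onto $\operatorname{span}(z_1,\dots,z_{l-1})$ has length at most $6\delta\sqrt n$. More than half of $Z(s)$ is eligible in each step. Let $u_l$ be $z_l$ minus this projection. The $u_l$ are orthogonal, with $|u_l|\le\sqrt n$ and $|u_l-z_l|\le6\delta\sqrt n$. Let $Q$ have columns $u_1,\dots,u_k$. Let $\mu$ be the distribution of $\operatorname{sign}(Qg)$, where $g$ is an independent standard Gaussian vector.

Take the state $s'$ that Lemma 2.7 provides for $\mu$, and suppose that $|Z(s')|>(1-\beta)|Z(s)|$. Keeping $s'$ fixed, we bound $\mu(O(s'))$ from above.

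Call $l$ *bad* if $z_l\notin Z(s')$. Given the earlier choices, this has probability at most $2\beta$. So the probability of at least $\delta^2k$ bad indices is at most

$$2^k(2\beta)^{\delta^2k}=10^{-3k}.$$

Now fix $z_1,\dots,z_k$ with fewer than $\delta^2k$ bad indices. For bad $l$ put $y_l=0$. For the other $l$ choose $y_l\in F(s')$ within distance $5\delta\sqrt n$ of $z_l$. The matrix $Y$ with columns $y_l$ satisfies

$$\|Q-Y\|_F^2\le(11\delta)^2nk+\delta^2nk\le nk/100.$$

Also $Q$ is within distance $6\delta\sqrt{nk}$ of the sign matrix with columns $z_l$. Every $a\in O(s')$ has $\|Y^Ta\|_\infty\le\lambda$, so Lemma 2.10 applies. Altogether

$$\mu(O(s'))\le10^{-3k}+e^{-k/200}\le\bigl(10^{-3}+e^{-1/200}\bigr)^k<2^{-k/200},$$

since $10^{-3}+e^{-1/200}<0.9961<2^{-1/200}$. This contradicts the choice of $s'$. □

**Proof of Theorem 2.6.** A constant output $x$ fails on the row $x$, so $S\ge1$. Put $L=\min(S,t\log^2n)$. If there were enough rows, Lemma 2.9 followed by $\lfloor\beta^{-1}\ln|Z|\rfloor+1$ applications of Lemma 2.11 would give a state $s$ with $Z(s)=\emptyset$. This is impossible. Hence there is an absolute constant $C_1$ such that

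$$m\le C_1L\,(S/k+k) \tag{4}$$

for every $k$ satisfying (2).

Let $c_1=\min(10^{-10},1/(2C_1))$ and $k=\max(1,\lfloor c_1n_0/t\rfloor)$. Then $\lambda\sqrt k\le10^{-5}n$, so (2) holds. If $k=1$, then (4) gives $m\le2C_1LS$. If $k>1$, then $C_1Lk\le\frac12n_0\log^2n\le m/2$, and (4) gives $m\le2C_1LS/k$. In both cases

$$LS\ge\frac{mk}{2C_1}\ge c\,\frac{mn_0}t .$$

The bounds $L\le t\log^2n$ and $L\le S$ yield the two terms of the theorem. □

### 2.4 Reading by Rows: the Upper Bound

Both terms of Theorem 2.6 are correct up to polylogarithmic factors.

**Theorem 2.12** *Assume (1). There is a one-pass row algorithm with deviation $\lambda$ on $[-1,1]^{m\times n}$ and*

$$S=O\left(\frac{mn\log m}{t^2}+\sqrt{\frac{mn\log m}t}\right).$$

The algorithm uses a fixed table of candidates, which does not depend on $A$. Put $\ell=\lceil4n/t\rceil$ and note that $\ell\le5n/t\le m$.

**Lemma 2.13** *If $2U\le e^{t/4}$, there are $z_1,\dots,z_U\in\{\pm1\}^n$ such that every $a\in[-1,1]^n$ has $|\langle a,z_u\rangle|>\lambda$ for fewer than $\ell$ indices $u$.*

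**Proof.** Choose the $z_u$ independently and uniformly. If the assertion fails, then some signed sum of $\ell$ of them has inner product greater than $\ell\lambda$ with a point of $[-1,1]^n$, and hence with a point of $\{\pm1\}^n$. By Hoeffding's inequality this has probability at most $(2U)^\ell2^ne^{-\ell t/2}\le2^ne^{-\ell t/4}<1$. □

**Proof of Theorem 2.12.** Put

$$h=\left\lfloor\min\left(\frac t{12\ln m},\sqrt{\frac{mn}{t\ln m}}\right)\right\rfloor,\qquad d=\ell\lceil m/h\rceil.$$

Then $1\le h\le m$, $d\le m^2$ and $2d^h\le m^{3h}\le e^{t/4}$. Take $d^h$ candidates from Lemma 2.13 and index them by the words in $\{1,\dots,d\}^h$. Say that a row $a$ *excludes* $z$ if $|\langle a,z\rangle|>\lambda$. We apply Stoeckl's procedure [10] to the excluded candidates.

**Algorithm SIEVE**

INPUT: The rows of $A$, in $h$ consecutive groups of at most $\lceil m/h\rceil$ rows.

OUTPUT: A candidate that no row excludes.

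1. For $i=1,\dots,h$: while reading group $i$, mark the $i$-th letter of every candidate that a row of the group excludes. Then store an unmarked letter $\omega_i$ and erase the marks.
2. Output the candidate with index $\omega_1\cdots\omega_h$.

Each group marks fewer than $d$ letters, so $\omega_i$ exists. No row of group $i$ excludes a candidate whose $i$-th letter is $\omega_i$, so the output is correct. The memory is $d+h\lceil\log d\rceil=O(mn/(th)+h\log m)$ bits, which gives the stated bound. □

**Remark** The restriction to one pass in Theorem 2.6 is necessary. Take $d=\lceil\sqrt{m\ell}\,\rceil$ classes of $d$ candidates each. A first pass counts the exclusions in each class and finds a class with fewer than $d$ of them. A second pass finds a surviving candidate in this class. This takes $O(\sqrt{mn/t}\,\log m)$ bits.

### 2.5 Reading by Columns

We turn to the order in which the method of conditional probabilities works. The upper bound is Spencer's rule [8], with rounded entries and periodic restarts.

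**Theorem 2.14** *Assume (1) and let $q\ge1$ be an integer. There is a one-pass column algorithm with deviation $\lambda$ on $\Gamma_q^{m\times n}$ and*

$$S\le m\bigl(\log R+\log\min(q,R)+\log\log m+C\bigr).$$

**Proof.** Let $q'=\min(q,\lceil R\rceil)$. Round each entry to the nearest multiple of $1/q'$. This changes nothing if $q'=q$. Otherwise it changes each coordinate of $Ax$ by at most $n/(2R)=\lambda/2$.

Split the columns into $h=\lfloor t/(16\ln2m)\rfloor\ge1$ consecutive blocks of length at most $2n/h$. Keep the signed sum $D\in\mathbb R^m$ of the rounded columns of the current block. Choose each sign to minimize $\Phi=\sum_i\cosh(\theta D_i)$, where $\theta=\sqrt{h\ln(2m)/n}$. Averaging over the two signs shows that a step multiplies $\Phi$ by at most $\cosh\theta\le e^{\theta^2/2}$. Hence at all times

$$\|D\|_\infty\le\frac{\ln 2m}{\theta}+\frac{\theta n}{h}=2\sqrt{\frac{n\ln2m}h}=:\Lambda .$$

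The blocks contribute at most $h\Lambda\le\lambda/2$ in total. Since $\Lambda\le12R\ln2m$, each $D_i$ takes $O(q'R\log m)$ values. □

**Theorem 2.15** *Assume (1) and let $q\ge1$ be an integer. Every column algorithm with $p$ passes, $S$ bits and deviation $\lambda$ on $\Gamma_q^{m\times n}$ satisfies*

$$pS\ge m\bigl(\log R+\log\min(q,R)-C\log\log n\bigr).$$

The idea is that the states determine an estimate of the vector of partial sums. Over $T$ steps, a coordinate of the estimate gathers an error of $T/R$ on average, while the true sum moves by about $\sqrt T$. So the states must hold all binary digits between the scales $T/R$ and $\sqrt T$. We cover the whole range of digits with $O(\log\log n)$ values of $T$.

**Proof.** We may assume $pS\le2m\log n$. For $j=0,\dots,n$ let $\sigma_j(A)$ be the $p$-tuple of the states after column $j$ in the $p$ passes. Here $\sigma_0(A)$ lists the states in which the passes begin. Choose a value of $\sigma_0$ and an output $x$ for which the set $\mathcal A$ of matrices producing both has density at least $2^{-\kappa}$ in $\Gamma_q^{m\times n}$, where

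$$\kappa=pS+n\le3m\log n .$$

Write $v_1,\dots,v_n$ for the columns of $A$, and put $D_j(A)=\sum_{l\le j}x_lv_l$.

**Claim 1:** *For $A\in\mathcal A$ there are points $P_0,\dots,P_n\in\mathbb R^m$, where $P_j$ depends only on $j$ and $\sigma_j(A)$, such that*

$$\sum_{j=1}^n\|P_j-P_{j-1}-x_jv_j\|_1\le m\lambda. \tag{5}$$

*Proof.* Let $K_j(A)$ be the smallest axis-parallel box containing $D_j(A')$ for all $A'\in\mathcal A$ with $\sigma_j(A')=\sigma_j(A)$. Let $P_j$ be its centre.

Suppose that $A,A'\in\mathcal A$ have the same $\sigma_{j-1}$. Let $A''$ consist of the first $j-1$ columns of $A'$ and the remaining columns of $A$. By induction over the passes, the algorithm treats the first part of $A''$ as it does in $A'$, and the second part as it does in $A$. All entries that it prints therefore agree with $x$. So $A''\in\mathcal A$ and $\sigma_j(A'')=\sigma_j(A)$. This shows that

$$K_{j-1}(A)+x_jv_j\subseteq K_j(A).$$

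The centres of two nested intervals differ by at most the difference of their half-lengths. Summing over $j$ in each coordinate, and using $K_n(A)\subseteq[-\lambda,\lambda]^m$, gives (5). □

From now on $A$ is uniform on $\mathcal A$, and $H$ denotes Shannon entropy. For a vector $z$ write $[z]_r=\lfloor z/r\rfloor$, coordinatewise. Put $\rho=\lfloor\log R\rfloor$ and $K=\lceil\log\rho\rceil+1$, and define the scales

$$r_0=2^{-\lfloor\log\min(q,R)\rfloor},\qquad r_i=2^{\rho-\lceil\rho/2^{i-1}\rceil}\quad(1\le i\le K).$$

They are nondecreasing powers of two, and they satisfy

$$r_0\ge\max(1/q,1/R),\qquad r_1=1,\qquad R/4\le r_K\le R,\qquad r_{i+1}^2\le Rr_i\quad(0\le i<K).$$

**Claim 2:** *Let $0\le i<K$, $r=r_i$ and $r'=r_{i+1}$. Put $\eta_j=H([P_j]_r\mid[P_j]_{r'})$. Then*

$$\sum_{j=1}^n\eta_j\ge mn\bigl(\log(r'/r)-C\bigr).$$

*Proof.* Let $T=r'^2$. This is a positive integer with $T\le Rr$, and $T\le R^2\le n/\log n$ by (1). For $j\ge T$ put

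$$B_j=D_j-D_{j-T},\qquad\Delta_j=P_j-P_{j-T}-B_j.$$

By (5),

$$\sum_{j=T}^n\|\Delta_j\|_1\le Tm\lambda\le rmn. \tag{6}$$

Fix $j_0\in\{0,\dots,T-1\}$ and let $J=\{j_0+T,j_0+2T,\dots\}\cap[1,n]$. We bound the entropy of $\Xi=([B_j]_r)_{j\in J}$ in two ways.

Under the uniform distribution on all of $\Gamma_q^{m\times n}$, the $m|J|$ coordinates of the vectors $B_j$, $j\in J$, are independent. Each is distributed as a sum $\xi$ of $T$ independent uniform elements of $\Gamma_q$. These summands are symmetric, bounded by $1$, and have variance at least $1/3$.

An interval of length $r$ contains $\xi$ with probability at most $Cr/r'$. For $i=0$ this follows from $T=1$ and $r\ge1/q$. For $i\ge1$ it follows from $r\ge1$ and the Berry-Esseen theorem. We also have $\mathbb Ee^{|\xi|/r'}\le2\sqrt e$. Conditioning on $\mathcal A$ multiplies probabilities by at most $2^\kappa$. Therefore

$$H(\Xi)\ge m|J|\bigl(\log(r'/r)-C\bigr)-\kappa, \tag{7}$$

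and, by Jensen's inequality,

$$\sum_{j\in J}\frac{\mathbb E\|B_j\|_1}{r'}\le\ln\bigl(2^\kappa(2\sqrt e)^{m|J|}\bigr)\le\kappa+2m|J|. \tag{8}$$

For the upper bound consider the integer vectors

$$U_j=[B_j]_r-[P_j]_r+[P_{j-T}]_r,\qquad U_j'=[P_j]_{r'}-[P_{j-T}]_{r'}.$$

They satisfy

$$\|U_j\|_1\le\frac{\|\Delta_j\|_1}r+2m,\qquad\|U'_j\|_1\le\frac{\|B_j\|_1+\|\Delta_j\|_1}{r'}+m.$$

Every random vector $U\in\mathbb Z^m$ has $H(U)\le\mathbb E\|U\|_1+2m$, by comparison with the probability distribution $3^{-m}2^{-\|u\|_1}$. Since $[\cdot]_{r'}$ is a function of $[\cdot]_r$,

$$H([P_j]_r\mid[P_{j-T}]_r)\le H(U_j')+\eta_j.$$

Now $\Xi$ is determined by $[P_{j_0}]_r$ together with $[P_j]_r$ and $U_j$ for $j\in J$. Also $H([P_{j_0}]_r)\le pS\le\kappa$. The chain rule gives

$$H(\Xi)\le\kappa+\sum_{j\in J}\left(\eta_j+7m+\frac{2\,\mathbb E\|\Delta_j\|_1}r+\frac{\mathbb E\|B_j\|_1}{r'}\right).$$

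Combine this with (7) and (8), and sum over $j_0$. The sets $J$ partition $\{T,\dots,n\}$, so (6) yields

$$\sum_{j=T}^n\eta_j\ge m(n-T+1)\bigl(\log(r'/r)-C\bigr)-3\kappa T-2mn.$$

Since $T\log(r'/r)\le T\log n\le n$ and $\kappa T\le3mn$, the claim follows. □

For each $j$ the conditional entropies telescope:

$$\sum_{i=0}^{K-1}H([P_j]_{r_i}\mid[P_j]_{r_{i+1}})=H([P_j]_{r_0})-H([P_j]_{r_K})\le pS.$$

Summing Claim 2 over $i$ and dividing by $n$ gives $pS\ge m(\log(r_K/r_0)-CK)$. Here $r_K/r_0\ge R\min(q,R)/8$ and $K=O(\log\log n)$, which proves the theorem. □

## 3 Integer Programming

In this section the constraints of a program are read once, one at a time, by a deterministic algorithm as in Definition 2.5 (a). For $A\in\{\pm1\}^{m\times n}$ let $I_i^+$ and $I_i^-$ be the sets of positions of $+1$ and $-1$ in row $i$. We write $x(I)=\sum_{j\in I}x_j$.

### 3.1 Packing Programs

Consider $\max\{\mathbf 1^TX:\ WX\le b\}$ with a $0-1$ matrix $W$ that has $M$ rows. Theorem 3.2 of [9] finds an integer solution within a factor $1-\epsilon$ of the fractional optimum if all right hand sides are at least

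$$b_\epsilon(M)=\lceil6(2-\epsilon)/\epsilon^2\rceil\lceil\log2M\rceil.$$

When the fractional optimum is $(\frac12,\dots,\frac12)$, that solution is a $0-1$ vector. We show that the rounding step alone can require almost as much memory as the whole program.

**Corollary 3.1** *Let $0<\epsilon\le10^{-6}$ and $n=2b_\epsilon(2m+2)$, and suppose that $m\ge n\log^2n$. Consider the programs with $2n$ variables and $2m+2$ constraints in which all right hand sides are at least $b_\epsilon(2m+2)$ and $(\frac12,\dots,\frac12)$ is a fractional optimum. A deterministic one-pass algorithm that always finds a feasible $0-1$ vector within a factor $1-\epsilon$ of the fractional optimum needs $\Omega(mn/\log^4m)$ bits.*

**Proof.** Let $J=\{1,\dots,n\}$ and $J'=\{n+1,\dots,2n\}$. Begin with the constraints $X(J)\le n/2$ and $X(J')\le n/2$. For row $i$ of $A$ supply the two constraints

$$X(I)+X(J')\le(|I|+n)/2,\qquad I\in\{I_i^+,I_i^-\}.$$

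This program has the stated form, and its fractional optimum is $n$.

A feasible $X$ of value at least $(1-\epsilon)n$ has $X(J),X(J')\ge n/2-\epsilon n$. Put $x_j=2X_j-1$ for $j\in J$. Then $x(J)\ge-2\epsilon n$ and $x(I_i^\pm)\le2\epsilon n$. Hence

$$\pm\langle a_i,x\rangle=2x(I_i^\pm)-x(J)\le6\epsilon n.$$

We have obtained a row algorithm with deviation $\lambda=6\epsilon n$. Condition (1) holds and $t=36\epsilon^2n=O(\log m)$, so Theorem 2.6 applies with $n_0=n$. □

### 3.2 Resource Constrained Scheduling

Here $n$ unit jobs must be assigned to as few time slots as possible. In each slot, at most $b_i$ jobs may use resource $i$, for $i=1,\dots,s$. For logarithmically large $b_i$, it is shown in [9] that ratio $2$ is achievable in polynomial time and that every ratio below $3/2$ is NP-hard. When the resources are read one at a time, the latter barrier holds unconditionally for small memory, even on instances that a random schedule solves.

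**Corollary 3.2** *Fix $d>1$, let $n$ be sufficiently large, and let $s=2m$ with $n\log^2n\le m\le n^d$. Consider instances with $n$ jobs, $n$ processors, equal start times and $s$ resources with bounds $b_i\ge\sqrt{n\ln s}$. A deterministic one-pass algorithm with ratio below $3/2$ needs $\Omega_d(sn/\log^4n)$ bits. This holds even under the promise that a uniformly random assignment to two slots is feasible with probability at least $1-2/s$.*

**Proof.** For each row $i$ and each $I\in\{I_i^+,I_i^-\}$, introduce a resource that is used by the jobs in $I$ and has bound $\lceil|I|/2+\sqrt{n\ln s}\,\rceil$. By Hoeffding's inequality, a random assignment to two slots violates it with probability at most $2/s^2$. So the promise holds, and the algorithm must return a schedule with at most two slots.

Encode the slots by $x\in\{\pm1\}^n$. Then $|x(I_i^\pm)|\le2\sqrt{n\ln s}+2$, and hence $\|Ax\|_\infty\le5\sqrt{n\ln2m}$. Theorem 2.6 gives the bound. □

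## 4 Conclusion

(a) For $t=\Theta(\log m)$ and $m\ge n\log^2n$, the one-pass memory in row order lies between $\Omega(mn/\log^4m)$ and $O(mn/\log m)$. A factor $\log^2n$ of this gap comes from Theorem 2.4. We do not know the correct power of the logarithm.

(b) Theorem 2.15 determines the memory summed over all passes. We do not know whether $p$ passes can divide it evenly among themselves. The row problem with two or more passes is also left open.

(c) Our bounds assume $m\ge n$ and sequential access to the matrix. They do not restrict algorithms with random access to the input, and the case of far fewer rows than columns remains to be determined.
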